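# On Markov games with the average reward criterion: asymptotic periodicity of the successive approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study White's relative value iteration for zero-sum Markov games with bounded rewards on an arbitrary measurable state space. Let $Q$ be a set of probability measures. Bounded iterates are asymptotically periodic in every game with transition laws in $Q$ if and only if no sequence of sets $E_n$ satisfies $\sup_{\nu\in Q}\nu(E_k\setminus E_n)\to1$ as $k,n\to\infty$, $k\ne n$. We also determine the periods that occur in this class of games. In particular, bounded iterates are asymptotically periodic if the laws form a compact set in total variation, or have densities bounded by a constant $M<4$ with respect to one probability measure. The constant 4 is sharp. Thus Doeblin's condition is not sufficient for games. It is sufficient when the iterates have a uniform limit point, and for bounded iterates when there is only one player.

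## 1. Introduction

This paper takes up the problem of Tanaka and Wakuta [14]. For Markov games with compact state and action spaces, they proved that White's successive approximations [16] converge to a solution of the average reward equation. They assumed that one state is reached in a fixed number of steps with probability bounded away from zero, whatever the players do.

Without that assumption the approximations may oscillate, and one wants to know whether they still approach a finite cycle. Two classical results say that they do.

* For a finite state space, every bounded sequence of approximations approaches a cycle. See Schweitzer and Federgruen [12] for one player, and Weller [15], Nussbaum [10] and Sine [13] for the nonexpansive maps that arise with two. Lemmens and Scheutzow [9] proved the sharp bound $\binom K{\lfloor K/2\rfloor}$ for the period with $K$ states.
* For an uncontrolled chain on a general space, the same conclusion holds under Doeblin's condition [4, 17].

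For games on general spaces, the convergence theorems known to us, such as [1, 14], use a contraction or spectral condition that excludes cycles.

Here we answer the question for games with bounded rewards on an arbitrary measurable space, in terms of the set $Q$ of available transition laws. Write $Q[E]=\sup_{\nu\in Q}\nu(E)$. For the class of all games with laws in $Q$ we prove the following.

1. A period $p\ge2$ occurs if and only if there are $p$ sets with $Q[E_i\setminus E_j]=1$ for all $i\neq j$ (Theorem 1).
2. Every sequence of approximations having a uniform limit point approaches a cycle if and only if $Q$ satisfies Doeblin's condition (Theorem 2).
3. Every bounded sequence of approximations approaches a cycle if and only if no sequence of sets satisfies $Q[E_k\setminus E_n]\to1$ as $k,n\to\infty$, $k\ne n$ (Theorem 3).

The positive assertions need only that each law dominates a fixed multiple of a member of $Q$. The conditions are necessary for the class of games, not for each individual game.

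In Section 4 we apply the results to laws continuous in total variation and to bounded densities. We show that Doeblin's condition makes bounded approximations asymptotically periodic for one player. For two players it does not, even under the continuity conditions of [14].

Our starting tool is the extreme pair argument of [9]. The main additional work is to obtain compactness, and then finiteness, of limit sets in infinite dimension.

## 2. Preliminaries

A game consists of a measurable space $S$, nonempty action sets $A$ and $B$, a bounded reward $r(s,a,b)$, and probability measures $q(\cdot|s,a,b)$ on $S$, called its laws. Put

$$Tf(s)=\sup_\mu\inf_\lambda\Big\{r(s,\mu,\lambda)+\int f(s')\,dq(s'|s,\mu,\lambda)\Big\},$$

where $\mu,\lambda$ are finitely supported probabilities on $A,B$. We require that $T$ maps $X$ into itself. Here $X$ is the space of bounded measurable functions or, for a metric space $S$, of bounded continuous functions. Norms and limits in $X$ are uniform.

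By the *compact model* we mean the setting of [14]: (1) $S,A,B$ are compact metric spaces, (2) $r$ is continuous, and (3) $q$ is weakly continuous. There we take $X=C(S)$, and allowing all Borel probabilities $\mu,\lambda$ does not change $T$.

The game is *solvable* if some constant $d$ and some $u\in X$ satisfy

$$d+u=Tu. \tag{2.1}$$

Given $s_0\in S$ and $v_0\in X$, the successive approximations are

$$d_n=Tv_{n-1}(s_0),\qquad v_n=Tv_{n-1}-d_n. \tag{2.2}$$

We call $\{v_n\}$ a *White sequence*. It is *asymptotically periodic* if, for some $p$, each subsequence $\{v_{np+i}\}_n$ converges. The least such $p$ is its *period*. If $p=1$, then $(d_n,v_n)$ converges to a solution of (2.1).

The definition of $T$ gives

$$Tf(s)-Tg(s)\le\sup_{a,b}\int(f-g)\,dq(\cdot|s,a,b)\le\sup(f-g). \tag{2.3}$$

Hence $T$ is monotone, nonexpansive, and commutes with the addition of constants. In a solvable game every White sequence is therefore bounded.

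We make one normalization. The limit $d=\lim n^{-1}\sup T^n0$ exists by subadditivity. Iterating an inequality $T^hf\le f+c$ or $T^hf\ge f+c$ shows that

$$\inf(T^hf-f)\le hd\le\sup(T^hf-f)\qquad(f\in X,\ h\ge1). \tag{2.4}$$

Subtracting $d$ from $r$ does not change $v_n$, so in the proofs we take $d=0$. Put $f_n=T^nv_0$. For $n\ge1$ we have $v_n=f_n-f_n(s_0)$, and (2.4) gives

$$\tfrac12\|f_k-f_n\|\le\|v_k-v_n\|\le2\|f_k-f_n\|\qquad(k,n\ge1).$$

Thus boundedness, existence of a limit point, asymptotic periodicity and the period are the same for $\{f_n\}$ as for $\{v_n\}$.

We need four lemmas. The first is a version of the classical description of limit sets of nonexpansive maps [3, 5].

**LEMMA 1.** *Suppose that $\{f_n\}$ has a limit point $g$. There are a complete metric abelian group $G$, a homomorphism $\mathbb Z\to G$ with dense image, a continuous subadditive function $\tau:G\to[0,\infty)$, and an isometric map $x\mapsto g_x$ of $G$ into $X$, such that*

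$$g_0=g,\qquad Tg_x=g_{x+1},\qquad \sup(g_x-g_y)=\tau(x-y). \tag{2.5}$$

*There are integers $h_i\to\infty$ that tend to $0$ in $G$. If $G$ is finite, then $\{f_n\}$ is asymptotically periodic with period $|G|$.*

PROOF. Choose $f_{n_i}\to g$ with $h_i=n_{i+1}-n_i\to\infty$, and put $g_n=T^ng$. For every $n\ge0$,

$$\|g_{n+h_i}-g_n\|\le\|g_{h_i}-g\|\le\|g-f_{n_i}\|+\|f_{n_{i+1}}-g\|\to0.$$

The number $\sup(g_{k+j}-g_{n+j})$ is nonincreasing in $j$, and along $j=h_i$ it tends to its initial value. So it is constant, and has the form $\tau(k-n)$. The function $\tau$ is subadditive on $\mathbb Z$, and it is nonnegative by (2.4).

Let $G$ be the separated completion of $\mathbb Z$ for the invariant pseudometric $\max\{\tau(k-n),\tau(n-k)\}$. Since $h_i\to0$ in $G$, the nonnegative integers are dense. Both $\tau$ and $n\mapsto g_n$ extend by continuity, and (2.5) follows.

If $|G|=p$, we may take all $n_i$ congruent to one integer $j$ modulo $p$. Then $\|f_n-g_{n-j}\|\le\|f_{n_i}-g\|$ for $n\ge n_i$. The $p$ functions $g_x$ are distinct, so the period is $p$. ∎

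In the situation of Lemma 1, define nonnegative functions on $S$ by

$$e_{x,y}=\tau(x-y)-(g_x-g_y).$$

Call $k\in G$ *extreme* if $\tau(k+h)<\tau(k)+\tau(h)$ for all $h\ne0$. The next lemma adapts the argument of [9].

**LEMMA 2.** *Suppose that $G$ is compact. Then $\tau(h)>0$ for $h\ne0$. For any $x\ne y$ there is an extreme $k$ such that, for every extreme $l$,*

$$e_{x,x-k}+e_{y,y-l}\ \ge\ \tau(x-y)+\tau(l)-\tau(x-y+l)\ >\ 0. \tag{2.6}$$

PROOF. If $\tau(h)=0$, then $\tau$ vanishes at the positive multiples of $h$. In a compact group $-h$ is a limit of such multiples. Hence $\tau(-h)=0$, and $h=0$.

Put $z=x-y$. Let $k$ maximize $\tau$ on the compact set

$$C=\{k:\tau(k)=\tau(z)+\tau(k-z)\},$$

which contains $z$. If $\tau(k+h)=\tau(k)+\tau(h)$, then

$$\tau(k+h)=\tau(z)+\tau(k-z)+\tau(h)\ge\tau(z)+\tau(k+h-z)\ge\tau(k+h).$$

So $k+h\in C$, and maximality forces $h=0$. Thus $k$ is extreme.

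Since $k\in C$, we have $e_{x,x-k}=e_{x,y}+e_{y,x-k}\ge e_{x,y}$. Finally,

$$e_{x,y}+e_{y,y-l}=\tau(z)+\tau(l)-(g_x-g_{y-l})\ge\tau(z)+\tau(l)-\tau(z+l).$$

The last number is positive because $l$ is extreme and $z\neq0$. ∎

From now on $Q$ is a nonempty set of probability measures on $S$, and all subsets of $S$ considered are measurable. We write $Q[f]=\sup_{\nu\in Q}\int f\,d\nu$ and $Q[E]=Q[1_E]$. Our examples come from McShane's extension formula.

**LEMMA 3.** *Let $f_0,f_1,\dots$ be uniformly bounded measurable functions such that, for all $k,n$,*

$$\sup(f_{k+1}-f_{n+1})\le Q[f_k-f_n],\qquad \sup(\pm f_{n+1})\le Q[\pm f_n]. \tag{2.7}$$

*Then some game with all its laws in $Q$ satisfies $T0=0$ and $Tf_n=f_{n+1}$ for every $n$. In particular, this game is solvable.*

PROOF. Put $B=\{0,1,\dots,\infty\}$, $f_\infty=0$ and $\infty+1=\infty$. Let $A$ be the set of maps $b\mapsto a_b$ from $B$ to $Q$, and set

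$$q(\cdot|s,a,b)=a_b,\qquad r(s,a,b)=f_{b+1}(s)-\int f_b\,da_b.$$

Player I can choose each $a_b$ separately. Hence the one-stage game has a value in pure actions, namely

$$Tf=\inf_{b\in B}\{f_{b+1}+Q[f-f_b]\}.$$

This function is bounded and measurable. For $f=f_k$, $k\in B$, every term is at least $f_{k+1}$ by (2.7), and the term $b=k$ equals $f_{k+1}$. ∎

We say that $Q$ satisfies *Doeblin's condition* if there are a probability measure $\varphi$ and $\varepsilon>0$ such that

$$\varphi(E)<\varepsilon\quad\text{implies}\quad Q[E]\le1-\varepsilon. \tag{2.8}$$

**LEMMA 4.** *If Doeblin's condition fails, there are disjoint sets $D_1,D_2,\dots$ with $Q[D_i]=1$ for all $i$.*

PROOF. We choose inductively $\nu_n\in Q$ and sets $F_n$ with $\nu_n(F_n)>1-2^{-n}$ and $\nu_i(F_n)<2^{-n}$ for $i<n$. Take $F_1=S$. At step $n\geq2$, use the failure of (2.8) for $\varepsilon=2^{-n}/n$ and the average $\varphi$ of $\nu_1,\dots,\nu_{n-1}$.

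The sets $F_n'=F_n\setminus\bigcup_{j>n}F_j$ are disjoint, and $\nu_n(F'_n)>1-2^{1-n}$. Divide the indices into infinitely many infinite classes, and let $D_i$ be the union of the $F_n'$ in the $i$th class. ∎

## 3. The method of successive approximations

A game is said to be *of type $Q$* if it satisfies the following assumption.

**ASSUMPTION.** There is $\alpha\in(0,1]$ such that every law $q(\cdot|s,a,b)$ dominates $\alpha\nu$ for some $\nu\in Q$, which may depend on $(s,a,b)$. In this case put $m=1$. In the compact model it is enough that, for some fixed $m\ge1$, the same holds for all $m$-step laws $q^{(m)}(\cdot|s,\pi,\sigma)$ under Markov policies $\pi,\sigma$.

The assumption of [14] is the case in which $Q$ consists of one point mass. A game with all its laws in $Q$ is of type $Q$ with $\alpha=1$.

For a game of type $Q$ and $f,g\in X$, we have

$$\sup(T^mf-T^mg)\le(1-\alpha)\sup(f-g)+\alpha Q[f-g]. \tag{3.1}$$

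For $m=1$ this follows from (2.3). In the compact model, apply the first inequality of (2.3) $m$ times and select maximizing pairs $(a,b)$ measurably, as in [14]. This bounds $T^mf(s)-T^mg(s)$ by the integral of $f-g$ for an $m$-step law, and (3.1) follows.

Markov's inequality, applied to $\sup(f-g)-(f-g)$, now gives for every $\eta>0$

$$Q\big[\{f-g>\sup(f-g)-\eta\}\big]\ \ge\ 1-\frac{\sup(f-g)-\sup(T^mf-T^mg)}{\alpha\eta}. \tag{3.2}$$

In the situation of Lemma 1 it follows that

$$Q[\{e_{x,y}<\eta\}]=1\qquad(x,y\in G,\ \eta>0). \tag{3.3}$$

Call a family of sets $E_i$ *separated* by $Q$ if $Q[E_i\setminus E_j]=1$ for all $i\ne j$. Call a sequence of sets *asymptotically separated* if $Q[E_k\setminus E_n]\to1$ as $\min(k,n)\to\infty$ with $k\ne n$.

**THEOREM 1.** *Let $p\ge2$. If a game of type $Q$ has an asymptotically periodic White sequence of period $p$, then $Q$ separates a family of $p$ sets. Conversely, if $Q$ separates $p$ sets, then some solvable game with laws in $Q$ has a White sequence of period $p$.*

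PROOF. Under the first hypothesis, Lemma 1 gives a group $G$ of order $p$. Let $2\eta>0$ be the least of the numbers $\tau(z)+\tau(l)-\tau(z+l)$ with $z\ne0$ and $l$ extreme. Put

$$E_x=\bigcup_{k\text{ extreme}}\{e_{x,x-k}<\eta\}.$$

For $x\ne y$, take $k$ from Lemma 2. By (2.6), the set $\{e_{x,x-k}<\eta\}$ lies in $E_x\setminus E_y$. So $Q[E_x\setminus E_y]=1$ by (3.3).

Conversely, let $E_0,\dots,E_{p-1}$ be separated, and put $f_n=2\cdot1_{E_{n\bmod p}}-1$. Then $Q[\pm f_n]=1$, and $Q[f_k-f_n]=2$ unless $k\equiv n \pmod p$. Hence Lemma 3 applies. ∎

For finite $S$, the last construction is the antichain example of Gunawardena and Sparrow; see [7, 9].

**THEOREM 2.** *Suppose that $Q$ satisfies Doeblin's condition. If a White sequence of a game of type $Q$ has a limit point, then it is asymptotically periodic and the game is solvable.*

*If Doeblin's condition fails, some solvable game with laws in $Q$ has a relatively compact White sequence that is not asymptotically periodic.*

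PROOF. Assume (2.8) and apply Lemma 1. By (3.3), each set $\{e_{x,y}<\eta\}$ has $\varphi$-measure at least $\varepsilon$. Letting $\eta\downarrow0$, we get

$$\varphi(Z_{x,y})\ge\varepsilon,\qquad\text{where } Z_{x,y}=\{e_{x,y}=0\}. \tag{3.4}$$

*Step 1: $G$ is compact.* Fix an integer $N>1/\varepsilon$, and let $k,h\in\mathbb Z$. Two of the sets $Z_{k+ih,\,ih}$, $0\le i<N$, have a common point $s$. Let their indices be $i<i'$, and put $j=i'-i$. Then $1\le j<N$ and

$$2\tau(k)=(g_{k+i'h}-g_{ih})(s)+(g_{k+ih}-g_{i'h})(s)\le\tau(k+jh)+\tau(k-jh). \tag{3.5}$$

Since $\tau$ is subadditive and $\tau(\pm h_i)\to0$, we have $\tau(n)/|n|\to0$ as $|n|\to\infty$. Fix $h$ and $\gamma>0$. On the integers $l\ge0$, the function $\psi(l)=\tau(lh)-\gamma l$ tends to $-\infty$, so it has a largest maximizer $l_0$. If $l_0\ge N$, then (3.5) with $k=l_0h$ gives

$$2\psi(l_0)\le\psi(l_0+j)+\psi(l_0-j)<2\psi(l_0).$$

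Hence $l_0<N$, and $\psi(l)\le\tau(l_0h)\le N\tau(h)$ for every $l$. Letting $\gamma\downarrow0$, we obtain

$$\tau(lh)\le N\tau(h)\qquad(l\ge0,\ h\in\mathbb Z). \tag{3.6}$$

Thus the diameter of $h_i\mathbb Z$ in $G$ tends to zero. Each of these subgroups has finite index in $\mathbb Z$. Therefore $G$ is totally bounded, and so compact.

*Step 2: $G$ is finite.* We may suppose $G\neq\{0\}$. Let $\mathcal F$ be the $\sigma$-field generated by $g_0,g_1,g_2,\dots$. Every $g_x$ is $\mathcal F$-measurable, and $L^1(\mathcal F,\varphi)$ is separable.

For each $x$, choose a set $E_x$ of greatest measure among the countable unions of sets $Z_{x,x-k}$ with $k$ extreme. Up to a null set, $E_x$ contains each such $Z_{x,x-k}$. For $x\ne y$, Lemma 2 provides one of them that is disjoint from $E_y$. By (3.4),

$$\varphi(E_x\setminus E_y)\ge\varepsilon\qquad(x\ne y).$$

Separability now shows that $G$ is countable. By Baire's theorem $G$ has an isolated point. Being a group, it is discrete, and being compact, it is finite. Lemma 1 gives asymptotic periodicity.

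*Step 3: the game is solvable.* Put $w_0=\max_xg_x$ and $w_n=T^nw_0$. Since $Tw_0\ge w_0$, the sequence increases. It stays at bounded distance from the cycle, so it has a bounded pointwise limit $w$. Put $c_n=\sup(w-w_n)$.

For $\eta>0$ and large $n$, we have $\varphi(\{w-w_n>\eta\})<\varepsilon$, and hence $Q[w-w_n]\le\eta+(1-\varepsilon)c_n$. Apply (3.1) to $w_k,w_n$ and let $k\to\infty$. This gives

$$c_{n+m}\le(1-\alpha\varepsilon)c_n+\alpha\eta.$$

So $\lim c_n\le\eta/\varepsilon$ for every $\eta$. The convergence is therefore uniform, and $w\in X$ satisfies $Tw=w$.

*The converse.* Take the sets $D_i$ of Lemma 4 and put

$$f_n=\sum_{i\ge1}\cos(n+i)\,1_{D_i}.$$

The positive integers are dense modulo $2\pi$. Hence $Q[\pm f_n]=1$ and

$$Q[f_k-f_n]=\|f_k-f_n\|=2\Big|\sin\frac{k-n}2\Big|.$$

Lemma 3 applies. The sequence is isometric to an orbit of an irrational rotation of the circle, so it is relatively compact and not asymptotically periodic. ∎

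We can now prove the main result.

**THEOREM 3.** *Suppose that $Q$ admits no asymptotically separated sequence. Then every bounded White sequence of a game of type $Q$ is asymptotically periodic.*

*If $Q$ admits such a sequence, some solvable game with laws in $Q$ has a bounded White sequence with no limit point.*

PROOF. Suppose that there is no asymptotically separated sequence. By Lemma 4, Doeblin's condition holds. By Theorem 2, it is enough to find a Cauchy subsequence of the bounded sequence $\{f_n\}$.

Put

$$D(k,n)=\sup(f_k-f_n)+\sup(f_n-f_k),\qquad \Delta(k,n)=D(k,n)-D(k+m,n+m).$$

When both indices increase by $m$, each of the two suprema decreases by an amount between $0$ and $\Delta(k,n)$.

Let $\operatorname{LIM}$ be a Banach limit. By its shift invariance, the nonnegative numbers $\delta_k=\operatorname{LIM}_nD(k,n)$ are nonincreasing, and

$$\operatorname{LIM}_n\Delta(k,n)=\delta_k-\delta_{k+m}\to0.$$

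We can therefore choose $n_1<n_2<\cdots$ with

$$\operatorname{LIM}_n\Delta(n_i,n)\le8^{-i},\qquad \Delta(n_i,n_j)\le2^{-i}\quad(i<j). \tag{3.7}$$

Indeed, suppose $n_1,\dots,n_{j-1}$ have been chosen. The sequence $\sum_{i<j}2^i\Delta(n_i,n)$ has Banach limit at most $1/3$, so it is less than $1$ for infinitely many $n$. Any sufficiently large such $n$ serves as $n_j$.

Write $w_i=f_{n_i}$ and $t_{ij}=\sup(w_i-w_j)$. By Ramsey's theorem and diagonalization, we pass to a subsequence for which

$$t_{ij}\to\beta,\qquad t_{ji}\to\gamma\qquad\text{as }i\to\infty,\text{ uniformly in }j>i.$$

Here $\beta,\gamma\ge0$ by (2.4). If both are zero, $\{w_i\}$ is Cauchy. We show that the other cases are impossible.

Let $6\eta$ be the least positive number among $\beta,\gamma$. Put $c_{ij}=\beta$ for $i<j$ and $c_{ij}=\gamma$ for $i>j$. After discarding finitely many terms, $|t_{ij}-c_{ij}|<\eta$ for all $i\ne j$. Define

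$$F_{ij}=\{w_i-w_j>t_{ij}-\eta\}.$$

By (3.2) and (3.7), $Q[F_{ij}]\to1$ as $\min(i,j)\to\infty$.

Suppose first that $\beta,\gamma>0$. At a point of $F_{ij}\cap F_{jl}$ we would have

$$w_i-w_l>c_{ij}+c_{jl}-4\eta.$$

This is impossible for $l=i$. For $l\ne i$, one of $c_{ij},c_{jl}$ equals $c_{il}$, and the other is at least $6\eta$. The right side then exceeds $t_{il}$, which is again impossible. Thus the sets $E_i=\bigcup_{j\ne i}F_{ij}$ satisfy $F_{ij}\subset E_i\setminus E_j$. They are asymptotically separated, contrary to the hypothesis.

Suppose next that $\beta>0=\gamma$. For $i<j<k<l$, at a point of $F_{ij}\cap F_{kl}$ we would have

$$w_i-w_l=(w_i-w_j)+(w_j-w_k)+(w_k-w_l)>2\beta-5\eta=\beta+\eta>t_{il}.$$

So the sets $F_{2i-1,2i}$ are disjoint. They are then asymptotically separated, again a contradiction. If $\gamma>0=\beta$, the same argument applies to the sets $F_{2i,2i-1}$. This proves the first assertion.

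Conversely, let $E_0,E_1,\dots$ be asymptotically separated. Passing to a subsequence, we may assume

$$Q[E_k\setminus E_n]\ge1-2^{-\min(k,n)-4}\qquad(k\ne n).$$

Put $c_n=1+2^{-n}$ and $f_n=c_n(2\cdot1_{E_n}-1)$. For $k\ne n$ and $j=\min(k,n)$,

$$Q[f_k-f_n]\ge(c_k+c_n)(1-2^{-j-3})\ge c_k+c_n-2^{-j-1}\ge c_{k+1}+c_{n+1}.$$

Both $Q[E_n]$ and $Q[S\setminus E_n]$ are at least $1-2^{-n-4}$, so also $Q[\pm f_n]\ge c_{n+1}$. Hence Lemma 3 applies. Since $\|f_k-f_n\|\ge2$ for $k\ne n$, there is no limit point. ∎

Under the condition of Theorem 3, the cycles can be removed by Schweitzer's damping device [11]. For finite games this device is used in [2, 6]. Its convergence is usually deduced from a compactness hypothesis on $T$, as in [8], which we do not impose.

**COROLLARY 1.** *Let the game be of type $Q$, where $Q$ admits no asymptotically separated sequence. The following are equivalent: the game is solvable; some White sequence is bounded; every White sequence is asymptotically periodic. When they hold, the scheme (2.2) applied to $T'=(I+T)/2$ converges from every starting point, and the limit of $(2d_n,v_n)$ solves (2.1).*

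PROOF. The equivalences follow from Lemma 4 and Theorems 2 and 3.

The operator $T'$ belongs to the game with reward $r/2$ and laws $(\delta_s+q(\cdot|s,a,b))/2$, where $\delta_s$ is the point mass at $s$. This game is solvable and of type $Q$, with constant $2^{-m}\alpha$. So its White sequences are asymptotically periodic.

Apply Lemma 1 to $T'$, and put $p=|G|$ and $e_x=e_{x+1,x}$. By (2.3),

$$g_{x+2}-g_{x+1}\le\tfrac12\big(g_{x+1}-g_x+\tau(1)\big),$$

that is, $e_x\le2e_{x+1}$. Going round the cycle gives $p\,\tau(1)=\sum_xe_x\le p2^pe_0$. Since $\inf e_0=0$, we have $\tau(1)=0$. Lemma 2 then gives $p=1$. ∎

## 4. Some classes of transition laws

**COROLLARY 2.** *Suppose that $Q=Q_1\cup\dots\cup Q_K$ and that, for some $\delta>0$, any two members $\nu,\nu'$ of the same $Q_k$ satisfy $\sup_E|\nu(E)-\nu'(E)|\le1-\delta$. In a game of type $Q$, every bounded White sequence is asymptotically periodic, with period at most $\binom K{\lfloor K/2\rfloor}$.*

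PROOF. Consider any family with $Q[E_i\setminus E_j]>1-\delta/2$ for $i\ne j$. Put $J_i=\{k:Q_k[E_i]>1-\delta/2\}$. For $i\ne j$, there are $k$ and $\nu\in Q_k$ with $\nu(E_i)>1-\delta/2$ and $\nu(E_j)<\delta/2$. Then $k\in J_i\setminus J_j$. So the $J_i$ form an antichain, and by Sperner's theorem there are at most $\binom K{\lfloor K/2\rfloor}$ of them. Theorems 1 and 3 now apply. ∎

With $Q$ a single point mass, this gives the convergence assertion of [14], where solvability is assumed. With $Q$ the point masses of a finite state space, it gives the finite state theorem and the bound of [9].

It also applies to every compact model whose law is continuous in total variation, since its laws then form a compact set in that norm. No recurrence or communication condition is needed, and the bound on the period is independent of the reward.

**COROLLARY 3.** *Let $\varphi$ be a probability measure, let $M\ge1$, and let $Q$ consist of all probability measures $\nu\le M\varphi$. For $p\ge2$ put*

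$$M_p=4-\frac2{\lceil p/2\rceil}.$$

*If $M<4$, every bounded White sequence of a game of type $Q$ is asymptotically periodic. A period $p\ge2$ can occur only if $M\ge M_p$.*

*If $\varphi$ is nonatomic, both statements are sharp among solvable games with laws in $Q$: period $p$ occurs whenever $M\ge M_p$, and a White sequence without limit points occurs whenever $M\ge4$.*

PROOF. We use Plotkin's counting argument. A point lying in exactly $k$ of the sets $E_1,\dots,E_p$ lies in $k(p-k)$ of the differences $E_i\setminus E_j$. Therefore

$$\min_{i\ne j}\varphi(E_i\setminus E_j)\le\frac{\lfloor p^2/4\rfloor}{p(p-1)}=\frac1{M_p}.$$

Since $Q[E]\le M\varphi(E)$ and $M_p\to4$, the first two assertions follow from Theorems 3 and 1.

If $\varphi(E)\ge1/M$, then $\varphi(\cdot|E)\in Q$, so $Q[E]=1$. For nonatomic $\varphi$, partition $S$ into cells of equal measure indexed by the subsets of $\{1,\dots,p\}$ of size $\lfloor p/2\rfloor$. Let $E_i$ be the union of the cells whose index contains $i$. Then $\varphi(E_i\setminus E_j)=1/M_p$ for $i\ne j$. There is also an infinite sequence of independent sets of measure $1/2$, and their differences have measure $1/4$. The converse parts of Theorems 1 and 3 complete the proof. ∎

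The games of Lemma 3 need not have continuous data. The failure at $M=4$, however, already occurs in the compact model, with the starting point $v_0=T0$ used in [14].

**EXAMPLE.** Let $S=\{0,1\}^{\mathbb N}$, with coordinate functions $x_1,x_2,\dots$ and fair coin measure $\varphi$. Let $A=B=\{1,2,\dots,\infty\}$ be the one-point compactification of the positive integers. For each finite $k\in\{a,b\}$, coordinate $k$ of the next state is set equal to $x_{k+1}(s)$. All other coordinates are independent fair coins. Then $q(\cdot|s,a,b)\le4\varphi$.

If $f$ depends on finitely many coordinates, $\int f\,dq(\cdot|s,a,b)$ is locally constant in $(s,a,b)$. By approximation in $L^1(\varphi)$, this integral is continuous for every bounded measurable $f$.

Let $T_0$ be the operator for zero reward. If $x_{k+1}(s)=1$, player I forces the next value of $x_k$ to be $1$ by choosing $a=k$. If $x_{k+1}(s)=0$, player II forces it to be $0$ by choosing $b=k$. Hence $T_0x_k=x_{k+1}$.

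Now take the continuous reward

$$r(s,a,b)=\int x_1\,dq(\cdot|s,a,b)-x_1(s).$$

Then $Tf=T_0(f+x_1)-x_1$, so $d=0$ and $u=-x_1$ solve (2.1). With $v_0=T0$ and $s_0=(0,0,\dots)$, the approximations are

$$v_n=x_{n+2}-x_1.$$

Any two of them are at distance $1$.

The second player is essential in this example.

**THEOREM 4.** *Suppose that $B$ is a single point and that the game is of type $Q$, where $Q$ satisfies Doeblin's condition. Then every bounded White sequence is asymptotically periodic.*

PROOF. Let $\|f_n\|\le R$. By Theorem 2, it is enough to show that $\{f_n\}$ is totally bounded. Suppose instead that infinitely many of its terms have mutual distances at least $c>0$, and fix $L\ge2$.

For $i\le L$ and a probability vector $\theta\in\mathbb R^L$, put $\ell_{i,\theta}(y)=y_i-\sum_l\theta_ly_l$. For a tuple $\mathbf n=(n_1,\dots,n_L)$, put

$$F_{\mathbf n}=(f_{n_l}-f_{n_1})_{l\le L},\qquad H_{\mathbf n}(i,\theta)=\sup_s\ell_{i,\theta}(F_{\mathbf n}(s)).$$

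Write $\mathbf n+m$ for the tuple with $m$ added to each entry. With one player $T$ is convex and monotone, so $T^m$ is convex. Hence

$$H_{\mathbf n+m}(i,\theta)\le\sup\Big(T^mf_{n_i}-T^m\sum_l\theta_lf_{n_l}\Big)\le H_{\mathbf n}(i,\theta). \tag{4.1}$$

Take $L$ of the terms at mutual distance at least $c$, all with indices at least $Jm$. Shift their indices backwards by $m,2m,\dots,Jm$. By nonexpansiveness, the distances remain at least $c$. By telescoping, one of the shifted tuples satisfies

$$\sum_i\int(H_{\mathbf n}-H_{\mathbf n+m})(i,\theta)\,d\theta\le4RL/J,$$

where $d\theta$ is the uniform probability on the simplex.

Let $J\to\infty$. The functions $H_{\mathbf n}$ are uniformly bounded and uniformly Lipschitz. Along a subsequence, $H_{\mathbf n}$ and $H_{\mathbf n+m}$ therefore converge uniformly to the same function $H$. We may also assume that the image of $\varphi$ under $F_{\mathbf n}$ converges weakly to a probability $\varphi^*$ on $\{y\in[-2R,2R]^L:y_1=0\}$.

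Fix $i,\theta$. On the support of $\varphi^*$ we have $\ell_{i,\theta}\le H(i,\theta)$. For each $\eta>0$, it follows from (4.1), (3.2) and (2.8) that eventually

$$\varphi\big(\{\ell_{i,\theta}\circ F_{\mathbf n}\ge H(i,\theta)-\eta\}\big)\ge\varepsilon.$$

Passing to the weak limit on closed sets and then letting $\eta\downarrow0$, we find

$$\varphi^*\big(\{\ell_{i,\theta}=H(i,\theta)\}\big)\ge\varepsilon.$$

In particular, $H(i,\theta)$ is the maximum of $\ell_{i,\theta}$ on the support of $\varphi^*$.

The convex function $H(i,\cdot)$ is differentiable at almost every relative interior point of the simplex. At such a point its derivative determines all the differences $y_l-y_1$ of a maximizer $y$. The maximizer is thus unique, and is an atom of mass at least $\varepsilon$. Let $Y$ be the set of these atoms, so that $|Y|\le1/\varepsilon$. By continuity,

$$H(i,\theta)=\max_{y\in Y}\ell_{i,\theta}(y)\qquad\text{for all }i,\theta.$$

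Taking $\theta$ at the vertices of the simplex gives $\max_{y\in Y}|y_i-y_j|\ge c$ for $i\ne j$. So the $L$ points $(y_i)_{y\in Y}$ of $[-2R,2R]^Y$ have mutual distances at least $c$. It follows that $L\le(1+4R/c)^{1/\varepsilon}$. Since $L$ was arbitrary, this is a contradiction. ∎
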